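# Finding Minimizers via One Graph Cut with Linear Capacities: Polynomial Size Exactly for Regular Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regular (submodular) potentials on two or three binary pixels can be represented by graph cuts, but some regular potentials on four pixels cannot. Representation, however, asks the cut to reproduce the value of the energy, while minimization needs only the labeling. We study fixed graphs whose capacities are affine in the data terms and in the nonnegative weights of the potentials. The minimum cuts must determine an optimal labeling for all real values of these parameters. We prove a dichotomy for every finite set of real-valued potentials, of any order and on any finite label set. If some ordering of the labels makes all the potentials regular, a graph of polynomial size exists. Otherwise, a graph that handles all placements of the potentials on $n$ pixels needs $2^{\Omega(n/\log n)}$ nodes, however the labeling is read from the cuts. The lower bound uses no complexity assumption. The upper bound is theoretical: its graphs are too large for practical use.

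**Keywords:** energy minimization, graph cuts, submodularity, lower bounds.

## 1 Introduction

Which energies can be minimized by a graph cut? Kolmogorov and Zabih [13] showed that for pairwise and triplewise interactions between binary pixels, the answer is given by regularity; see also [2]. Freedman and Drineas [7] found a sufficient condition for $k$-wise interactions and raised the question of its relation to submodularity. Živný, Cohen and Jeavons [21] then exhibited a regular potential on four pixels that no graph represents. Iwamasa [12] showed that encoding each binary pixel by several nodes adds only monotone functions. These results are usually taken to mean that a single graph cut handles a proper subclass of the regular energies.

They concern graphs that reproduce the *values* of the energy. We ask only for a *minimizer*. Some restriction on the graph is then needed, since otherwise one could solve the problem while building it. We keep the feature that the standard constructions share: the graph is fixed in advance, and the parameters of the energy enter its capacities linearly.

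Consider a family of energies

$$E_{w,h}(x)=\sum_{p=1}^n h_p(x_p)+\sum_{c=1}^m w_c\,\theta_c(x). \tag{1}$$

The terms $\theta_c$ are fixed. The parameters are the real data terms $h_p$ and the real weights $w_c\ge 0$. A **cut solver** for the family has two parts.

- The first is a polynomial $Q(z)=\sum_u a_uz_u+\sum_{u<v}a_{uv}z_uz_v$ in $N$ binary *nodes*. Its coefficients are affine functions of $(w,h)$, with $a_{uv}\le0$ for all admissible parameters. Fixed constraints $z_u\le z_v$, that is, edges of infinite capacity, are allowed. Minimizing $Q$ is one minimum cut computation [7, 13], and we call its minimizers *minimum cuts*.
- The second is a read-out rule. It sees the set of minimum cuts but not the parameters, and it must always return a minimizer of $E_{w,h}$.

Let $\Gamma$ be a finite set of real-valued potentials on a finite label set. Let $\mathcal F(\Gamma,n)$ be the family (1) whose terms are all placements of members of $\Gamma$ on tuples of distinct pixels. Given an ordering of the labels, a function is *regular* if

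$$\theta(x\wedge y)+\theta(x\vee y)\le\theta(x)+\theta(y),$$

where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

**Theorem 1** *If some ordering of the labels makes every member of $\Gamma$ regular, then $\mathcal F(\Gamma,n)$ has a cut solver with $n^{O(1)}$ nodes. Otherwise every cut solver for $\mathcal F(\Gamma,n)$ has $2^{\Omega(n/\log n)}$ nodes. The implied constants depend on $\Gamma$.*

More specifically, we make two contributions.

1. **Regularity is sufficient at every order.**
   (a) We construct a solver for the potential of [21], and for every other regular potential.
   (b) For binary pixels the order need not be bounded: the terms may be any integer-valued regular functions given by Boolean circuits. Each label is a majority vote of designated nodes.
2. **Regularity is necessary, whatever the read-out rule.** The same method shows that some polynomial-time problems have no small solver. Thus the first contribution does not follow merely from the tractability of regular energies.

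The closest earlier results are of three kinds. First, sums of regular terms of bounded order, with integer values, can be minimized by an adaptive sequence of flow computations [1]. Second, maximum flow can simulate Boolean circuits [8]. We borrow the geometrically scaled capacities of that simulation. On its own, however, it gives a graph that grows with the number of bits in the weights, while a solver must serve all real weights at once.

Third, our model is the graph cut counterpart of the *virtual extended formulations* of Hertrich and Loho [10], in which an auxiliary linear program determines an optimum without having its value. Recent work [3, 20] shows that these are very powerful, but it uses general linear programs. The lower bounds for linear programs in [5] and for uncapacitated flows in [6] concern formulations that preserve the value. The dividing line in Theorem 1 is the known line between polynomial time and NP-hardness in the presence of arbitrary data terms [14].

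Section 2 constructs solvers for regular energies. Section 3 proves the lower bound and discusses the scope of the results.

## 2 Regular Energies

Our plan is to replace the terms by quadratic ones, in decreasing order of weight, without changing the minimizers. The replacements depend on the parameters, so the cut itself must compute them. The difficulty is that a later part of the graph pulls on the earlier nodes that it reads. We arrange that a node which is held in place with strength proportional to one weight is never pulled with strength proportional to a much larger one.

Section 2.1 states the result for binary pixels. Section 2.2 replaces one term, and Section 2.3 replaces them all. Section 2.4 writes this procedure as a polynomial. Section 2.5 deals with near ties, and Section 2.6 with larger label sets.

### 2.1 A Useful Reduction

We use two standard facts about regular functions [19]. Their minimizers are closed under $\wedge$ and $\vee$, so there is a least minimizer. Also, minimizing over some of the variables preserves regularity, even if those variables are subject to constraints $x_p\le x_q$.

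The following known reduction lets us work with polynomials instead of graphs.

**Lemma 2** ([7, 16]) *Consider a polynomial in binary variables whose coefficients are linear in $(w,h)$, and are nonpositive on every monomial of degree at least two. It can be minimized by a graph cut with coefficients linear in $(w,h)$, using one extra node per monomial. The least minimum cut gives its least minimizer.*

**Proof:** For $a\le0$ we have

$$a\prod_{u\in S}z_u=\min_{v\in\{0,1\}}a\Big(\sum_{u\in S}z_u-|S|+1\Big)v.$$

The minimizers of the polynomial are the projections of the minimizers of the resulting quadratic. Projection takes the least element to the least element. □

The main result of this section is the following.

**Theorem 3** *Let $\theta_1,\dots,\theta_m:\{0,1\}^n\to\mathbb Z$ be regular functions given by Boolean circuits. Let $\mathcal D\subseteq\{0,1\}^n$ be defined by constraints $x_p\le x_q$ (possibly none). In time polynomial in $n$ and the total circuit size, one can construct a cut solver for*

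$$E(x)=h\cdot x+\sum_c w_c\theta_c(x),\qquad x\in\mathcal D,$$

*whose coefficients are rational linear forms in $(w,h)$. It has designated nodes $x_p^1,\dots,x_p^R$ for each pixel $p$. For all real $h$ and $w\ge0$, their majority in the least minimum cut is the label of $p$ in the least minimizer of $E$.*

Throughout, $U\ge1$ is an integer with polynomially many bits such that $|\theta_c|\le U$ for all $c$.

### 2.2 Recasting One Term

An integer-valued term is linear on the labelings that are nearly optimal. This lets us draw an exact conclusion from an approximate computation, in the spirit of Tardos [18].

We need the following consequence of the ellipsoid method. Suppose a regular function is bounded in absolute value by $U'$ and can be evaluated to any requested accuracy. Then its minimum value can be found to accuracy $\eta$ in time polynomial in $n$, $\log U'$ and $\log(1/\eta)$. This is [9, Theorem 4.3.13] applied to the Lovász extension, which is convex and has the same minimum over the unit cube [15].

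**Lemma 4** *Let $\theta$ be one of the terms. Let $\Phi:\{0,1\}^n\to[-U',U']$ be such that $\Phi-\theta$ is regular. Given evaluations of $\Phi$ to any requested accuracy, one can compute a regular quadratic polynomial $g$, with integer coefficients of size $O(n^2U)$, such that*

$$g\ge\theta\ \text{ everywhere},\qquad g=\theta\ \text{ at every minimizer of }\Phi.$$

*The time is polynomial in $n$, $\log U'$ and the size of the circuit for $\theta$.*

**Proof:** Add two dummy indices with fixed values $x_\top=1$ and $x_\bot=0$. Call $\Phi(x)-\min\Phi$ the *excess* of $x$. For distinct indices $p\ne\bot$ and $q\ne\top$, let $\gamma_{pq}$ be the least excess of a labeling with $x_p=1$ and $x_q=0$.

Estimate every $\gamma_{pq}$ to accuracy $\eta=1/(5(n+1)^2)$. Let $\mathcal C$ be the set of pairs whose estimate exceeds $\eta$. Then $\gamma_{pq}>0$ on $\mathcal C$, and $\gamma_{pq}\le2\eta$ off $\mathcal C$. Hence the lattice

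$$\mathcal L=\{x:\ x_p\le x_q\text{ for all }(p,q)\in\mathcal C\}$$

contains every minimizer of $\Phi$.

Let $x\in\mathcal L$. If $x_p=1$ and $x_q=0$, then $(p,q)\notin\mathcal C$. So some labeling $x^{pq}$ of excess at most $2\eta$ has value 1 at $p$ and value 0 at $q$. We have

$$x=\bigvee_{p:\,x_p=1}\ \bigwedge_{q:\,x_q=0}x^{pq}.$$

The excess is nonnegative and regular, so it is subadditive under both operations. Thus $x$ has excess at most $2(n+1)^2\eta$.

For $x,y\in\mathcal L$, the number

$$\theta(x)+\theta(y)-\theta(x\wedge y)-\theta(x\vee y)$$

is a nonnegative integer. Since $\Phi-\theta$ is regular, it is at most the same expression for $\Phi$, and so at most $4(n+1)^2\eta<1$. It is therefore zero.

Take a maximal chain $x^0<x^1<\dots<x^b$ in $\mathcal L$. One is found by topologically sorting the strong components of $\mathcal C$. Let $p_i$ be a pixel at which $x^i$ and $x^{i-1}$ differ, and put

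$$\lambda(x)=\theta(x^0)+\sum_{i=1}^b\big(\theta(x^i)-\theta(x^{i-1})\big)x_{p_i}.$$

For $x\in\mathcal L$, maximality shows that $(x\wedge x^i)\vee x^{i-1}$ equals $x^i$ if $x_{p_i}=1$, and equals $x^{i-1}$ otherwise. The equality just proved then gives

$$\theta(x\wedge x^i)-\theta(x\wedge x^{i-1})=\big(\theta(x^i)-\theta(x^{i-1})\big)x_{p_i}.$$

Summing over $i$ shows that $\lambda=\theta$ on $\mathcal L$. Finally, set

$$g(x)=\lambda(x)+(2n+2)U\sum_{(p,q)\in\mathcal C}x_p(1-x_q).$$

This is a regular quadratic that equals $\theta$ on $\mathcal L$. Off $\mathcal L$ we have $g\ge U\ge\theta$, because $|\lambda|\le(2n+1)U$. □

### 2.3 Recasting All the Terms

Fix rationals $\tau_1,\dots,\tau_m\in[1,2]$ and $\mu_0\in(0,1]$, to be chosen in Section 2.5. Call the weights *separated* if

$$|\tau_cw_c-\tau_{c'}w_{c'}|\ge\mu_0w_c\qquad\text{for all }c\ne c'. \tag{2}$$

Assume (2) for now. List the terms of positive weight as $c_1,\dots,c_{m'}$, in decreasing order of $\tau_cw_c$. Put $s_j=w_{c_j}$ for $j\le m'$, and $s_j=0$ for $m'<j\le m$. Then

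$$s_l\le2s_j\qquad\text{for }l\ge j. \tag{3}$$

The procedure runs in stages. Stage $j\le m'$ identifies $c_j$ and computes a regular quadratic $g_j$. Write

$$G_j(x)=h\cdot x+\sum_{l<j}s_lg_l(x),\qquad F_j(x)=\sum_{l=j}^{m'}s_l\theta_{c_l}(x).$$

We maintain the invariant that $G_j+F_j$ has the same minimizers on $\mathcal D$ as $E$. This holds for $j=1$.

The values of $G_j$ may be arbitrarily large compared with $s_j$, so we first truncate them. Let $K=4mU+1$, let $|\cdot|$ denote the $\ell_1$ norm, and define

$$\tilde G_j(y)=\min_{x\in\mathcal D}\big[G_j(x)+Ks_j|x-y|\big],\qquad y\in\{0,1\}^n.$$

This function is regular and varies by at most $Kns_j$. By (3), $F_j$ varies by less than $Ks_j$. So every joint minimizer of $G_j(x)+Ks_j|x-y|+F_j(y)$ has $y=x$. It follows that

$$\Phi(y)=\big(\tilde G_j(y)-\tilde G_j(0)+F_j(y)\big)/s_j$$

has exactly the minimizers of $E$. Also $\Phi-\theta_{c_j}$ is regular, and $|\Phi|\le K(n+1)$.

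Apply Lemma 4 to obtain $g_j$. Then $G_{j+1}+F_{j+1}\ge G_j+F_j$, with equality at the minimizers of the latter. This preserves the invariant. At the end, **the quadratic $G_{m+1}$ has the same minimizers on $\mathcal D$ as $E$.** The polynomials $g_j$ with $j>m'$ are irrelevant, since $s_j=0$.

Stage $j$ needs access to the real parameters only through *queries* of the form

$$\text{“is }\Delta<(t+\xi)s_j\text{?”},\qquad\text{where }\ \Delta=w_c\ \text{ or }\ \Delta=\tilde G_j(y)-\tilde G_j(0). \tag{4}$$

Here $t$ is a multiple of $2^{-B}$ with $|t|\le2^B$, and $\xi\in(0,2^{-B}]$ is a fixed offset. If $|\Delta|/s_j<2^B-1$, binary search on $t$ finds $\Delta/s_j$ to accuracy $2^{1-B}$, without knowledge of $\xi$.

The stage first runs this search for every weight. For the terms not yet treated, $w_c/s_j\le2$. By (2), estimating $\tau_cw_c/s_j$ to accuracy $\mu_0/3$ for these terms identifies $c_j$. Queries of the second kind then supply the evaluations of $\Phi$.

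The stages run in polynomial time, so they request polynomially many bits of accuracy. We round each estimate to the accuracy requested, so this bound does not depend on $B$. Fix a polynomially bounded $B$ that meets all these requests. Choose it also so that $2^B$ exceeds $Kn+3$ and the variation of every $g$ that Lemma 4 can return.

We pad with dummy queries to make the schedule fixed. Each of the $m$ stages is then a Boolean circuit of polynomial size with query gates. It reads bits of its own and earlier stages. It writes the $t$ and $y$ of each query, and finally $c_j$ and the coefficients of $g_j$.

### 2.4 Writing the Procedure as a Polynomial

We precede the stages by a *sorting phase*. For each $c$, it compares $\tau_cw_c$ with every other $\tau_{c'}w_{c'}$. A separate circuit for each $c$ then computes *rank bits* $\rho_{cj}$, equal to 1 when exactly $j-1$ of the others are larger. Under (2),

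$$s_j=\sum_c w_c\rho_{cj}. \tag{5}$$

Give every bit a *scale* $\sigma$. The scale is $w_c$ in the part of the sorting phase that belongs to $c$, and $s_j$ in stage $j$. Call a bit *live* if its scale is positive. Under (2) every live bit has an *intended value*, obtained by running the procedure with exact answers to (4).

**Modules.** Each bit $z$ is computed by a polynomial, its *module*. When the earlier bits have their intended values, the intended value of $z$ minimizes the module.

| Bit | Module |
|---|---|
| comparison of $c$ with $c'$ | $(\tau_cw_c-\tau_{c'}w_{c'})\,z$ |
| constant | $\pm\sigma z$ |
| NAND of earlier bits $e,e'$ | $\sigma(2e+2e'-3)\,z$ |
| query with $\Delta=w_c$ | $\big(w_c-(t+\xi)s_j\big)z$ |
| query with $\Delta=\tilde G_j(y)-\tilde G_j(0)$ | $G_j(x)+Ks_j\sum_p(x_p+y_pz-2y_px_pz)-(t+\xi)s_jz$ |

In the last row, $x\in\mathcal D$ is a private copy of the pixels. Minimizing over it leaves $\tilde G_j(zy)-(t+\xi)s_jz$, as required. The *own variables* of a module are $z$ and any such private copy. After all the bits comes a final module $G_{m+1}(x)$, again on a private copy of $\mathcal D$.

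The *margin* of a live bit is the absolute difference between the minima of its module at $z=0$ and $z=1$, with the earlier live bits as intended. It is at least $\sigma$ for gates and constants, and at least $\mu_0\sigma$ for comparisons. For a query it is $|\Delta-(t+\xi)s_j|$.

**Complements.** Each bit $z$ also gets a second node $\bar z$, with the same scale and with intended value $1-z$. Its module is a fresh copy of the module of $z$, with all own variables complemented and the constraints of $\mathcal D$ reversed. It has the same margin. Complementing both variables of a product does not change the coefficient of that product. No constraint links $z$ to $\bar z$.

**Signs.** Expand each module, using (5) for every $s_l$. Write $t$ and the linear coefficients of $g_l$ as differences of two binary numbers. Write the quadratic coefficients of $g_l$ as negatives of binary numbers. Drop the summands that contain no own variable. Apart from the summands $\pm h_px_p$, what remains has the form

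$$\kappa\,w_c\,e\,e'\,Y.$$

Here $\kappa$ is rational, each of $e,e'$ is an earlier bit or the constant 1, and $Y$ is a product of one or two own variables. If the summand arises from (5), we take $e$ to be the rank bit. If $Y$ has two factors, then $\kappa\le0$.

In each summand with $\kappa>0$, replace

$$ee'\quad\text{by}\quad1-\bar e-e\,\bar e',$$

where $\bar 1=0$. This changes nothing when the complement nodes have their intended values. Now every monomial of degree at least two has a nonpositive coefficient.

List the resulting modules in order of computation as $P_1,P_2,\dots$. By construction they have the following property.

> (∗) A sorting node of scale $w_c$ occurs in later modules only in monomials with a coefficient $\kappa w_c$. A node of stage $j$ occurs in later modules only in monomials containing a factor $\kappa w_c\rho_{cl}$ with $l\ge j$.

Let $C\ge1$ bound the sum of $|\kappa|$ over all monomials. For $0<\mu\le\mu_0$, put

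$$P=\sum_i\delta^iP_i,\qquad\delta=\frac{\mu}{4C}.$$

The polynomial $P$ satisfies the hypothesis of Lemma 2.

**Lemma 5** *Suppose that (2) holds and that every live query has margin at least $\mu$ times its scale. Then, in the least minimizer of $P$, the variables of the final module form the least minimizer of $E$.*

**Proof:** Consider any minimizer of $P$. By (∗), nodes that are not live have no effect on later modules once the live sorting nodes are as intended.

Suppose that some live bit, or its complement node, is not as intended. Take the first such node, with module $P_i$ and scale $\sigma$. Reset the own variables of $P_i$ to an optimal choice, in which the node has its intended value. Leave every other variable unchanged. This lowers $\delta^iP_i$ by at least $\delta^i\mu\sigma$.

Earlier modules are unaffected, and later modules see only the change of this one node. If it is a sorting node, (∗) bounds their total change by $\delta^{i+1}C\sigma$. If it belongs to stage $j$, then all live rank bits are as intended. Hence $w_c\rho_{cl}\le s_l\le2s_j$ for $l\ge j$, and (∗) bounds the change by $2\delta^{i+1}C\sigma$. In either case the change is at most $\delta^i\mu\sigma/2$. So $P$ has decreased, a contradiction.

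Thus the final module equals $G_{m+1}(x)$, up to a constant. Its own variables occur nowhere else. In the least minimizer of $P$ they therefore form the least minimizer of $G_{m+1}$ on $\mathcal D$, which is that of $E$. □

### 2.5 Near Ties

For some parameters, a margin is too small and Lemma 5 says nothing. We therefore use many copies of $P$ with different offsets, and show that any given parameters spoil only a few of them. The use of rapidly decreasing numbers as stand-ins for generic ones is familiar from the witness theorem of algebraic complexity [4].

**Proof of Theorem 3:** Let $d=m+n$ be the number of parameters. Put

$$R=2(m^2+md)+1,\qquad\mu_0=\frac1{8mR}.$$

Copy $r\in\{1,\dots,R\}$ uses the multipliers $\tau_c=1+cr/(mR)$. Choose one $B$ that serves all copies, and put

$$H=(d\,2^{3B})^d,\qquad\xi_r=(3H)^{-r},\qquad\mu=\min\Big\{\mu_0,\ \frac{\xi_R}{2(d+1)H}\Big\}.$$

Copy $r$ uses the offset $\xi_r$. Add the $R$ polynomials, on disjoint sets of variables, and apply Lemma 2. The designated nodes $x_p^r$ are the variables of the final modules. The graph has polynomial size, and all its constants have polynomially many bits.

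Fix $(w,h)$. By Lemma 5, it is enough to show that its hypotheses fail in at most $m^2+md$ copies.

*Failures of separation.* If (2) fails for the ordered pair $(c,c')$, then $w_c>0$ and

$$|w_{c'}/w_c-\tau_c/\tau_{c'}|<\mu_0.$$

The values of $\tau_c/\tau_{c'}$ in copies $r\ne r'$ differ by at least

$$\frac{|c-c'|\,|r-r'|}{4mR}\ge2\mu_0.$$

So each ordered pair spoils at most one copy. This accounts for at most $m^2$ copies.

*Small query margins.* Consider the remaining copies. Say that one *fails at $c$* if, in its intended run, a query in the stage with $c_j=c$ has margin less than $\mu w_c$. Here $w_c>0$.

For such a query, fix labelings that attain the minima defining $\Delta$, if there are any. Then $2^B(\Delta-ts_j)$ is the value at $(w,h)$ of a linear form whose coefficients are integers of size at most $2^{3B}$.

Suppose that copies $r_0<\dots<r_d$ all fail at $c$. We obtain such forms $\ell_0,\dots,\ell_d$, with

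$$|\ell_i(w,h)-2^B\xi_{r_i}w_c|<2^B\mu w_c.$$

These are $d+1$ forms in $d$ variables. By Cramer's rule they satisfy a nontrivial relation $\sum_i b_i\ell_i=0$, with integers $|b_i|\le H$. Hence

$$\Big|\sum_i b_i\xi_{r_i}\Big|<(d+1)H\mu\le\xi_R/2.$$

But if $b_i$ is the first nonzero coefficient, the left side is at least

$$\xi_{r_i}\Big(1-\frac{H}{3H-1}\Big)\ge\xi_R/2.$$

This is a contradiction. So at most $d$ copies fail at each $c$, which accounts for at most $md$ copies. □

### 2.6 Larger Label Sets

**Proof of the first half of Theorem 1:** Order the labels as $0,\dots,L-1$ so that all potentials are regular. As in [11], encode a label $\alpha$ by the bits $[\alpha\ge1],\dots,[\alpha\ge L-1]$. The valid codes form a set $\mathcal D$ as in Theorem 3. Up to a constant, the data terms are linear in these bits.

Extend each $\theta\in\Gamma$ to all bit vectors $v$ by

$$\theta'(v)=\min_x\big[\theta(x)+M\,|\mathrm{code}(x)-v|\big].$$

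This function is regular, and it agrees with $\theta$ on valid codes when $M$ is large. The regular functions on a fixed number of bits form a rational polyhedral cone. So $\theta'$ is a fixed nonnegative combination of finitely many integer-valued regular functions. Apply Theorem 3 to all placements of these functions. There are polynomially many, and their weights are fixed nonnegative multiples of the original weights. □

## 3 Irregular Energies

Since the read-out rule is arbitrary, we can use only one fact about a solver. If two parameter vectors have the same set of minimum cuts, they must have a common optimal labeling. Section 3.1 turns this into a counting argument. Sections 3.2 and 3.3 apply it, and Section 3.4 discusses its scope.

### 3.1 Counting Blocks of Nodes

Write $\pi$ for the parameter vector. In this section we use only that the set of labelings is finite, that $E_\pi$ is linear in $\pi$, and that the admissible parameters form a cone.

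The *successive minimizers* of $\pi_0,\dots,\pi_T$ are obtained by minimizing $E_{\pi_0}$, then minimizing $E_{\pi_1}$ over the result, and so on.

**Lemma 6** *Let $\mathcal S$ be a linear space of parameter vectors such that $\pi_0+\pi$ is admissible for all small $\pi\in\mathcal S$. Let $\mathcal U$ be a nonempty finite list of vectors in $\mathcal S$. Assume the following.*

*(a) No nonzero linear form on $\mathcal S$ vanishes on more than half of $\mathcal U$.*

*(b) For all $\pi_1,\dots,\pi_T\in\mathcal U$, there is a $\pi\in\mathcal S$ such that $E_\pi$ is not constant on the successive minimizers of $\pi_0,\dots,\pi_T$.*

*Then every cut solver has $N\ge(4/3)^{T/2}$ nodes.*

**Proof:** Replace each product $z_uz_v$ by a new node that is constrained to be at most $z_u$ and at most $z_v$. Since $a_{uv}\le0$, the minimizers of the new problem project onto the minimum cuts. The new problem has at most $N^2$ nodes. It minimizes a linear function

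$$\langle A_0+A(\pi),z\rangle$$

over a fixed set of binary vectors closed under $\wedge$ and $\vee$. Here $A$ is linear.

Let $\Lambda_0$ be the set of minimizers of $\langle A(\pi_0),z\rangle$. We choose $\pi_1,\pi_2,\dots\in\mathcal U$ in turn, and let $\Lambda_i$ be the set of minimizers of $\langle A(\pi_i),z\rangle$ on $\Lambda_{i-1}$. Each $\Lambda_i$ is closed under $\wedge$ and $\vee$.

Among the nodes that are not constant on $\Lambda_i$, group together those that agree throughout $\Lambda_i$. Call the groups *blocks*. The *form* of a block $J$ is the linear function $\pi\mapsto\sum_{u\in J}A(\pi)_u$ on $\mathcal S$. A block is *active* if its form is nonzero. Let $n_i$ be the number of active blocks of $\Lambda_i$.

Each block $J$ is the difference of two members of $\Lambda_i$. Indeed, let $z^-$ be the join of the members that vanish on $J$. Let $z^+$ be the join of $z^-$ with the meet of the other members. Then $z^+-z^-$ is the indicator of $J$. Consequently, for $i\ge1$, the form of every block of $\Lambda_i$ vanishes at $\pi_i$.

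Every block of $\Lambda_i$ is a union of blocks of $\Lambda_{i-1}$. So an active block of $\Lambda_i$ either contains at least two active blocks of $\Lambda_{i-1}$, or contains exactly one, whose form must vanish at $\pi_i$. By (a) and averaging, we can choose $\pi_i$ so that at most half of the $n_{i-1}$ nonzero forms vanish at it. Then $n_i\le\frac34n_{i-1}$, and so

$$n_T\le(3/4)^TN^2.$$

It remains to show that $n_T\ge1$. Otherwise $\langle A(\pi),z\rangle$ is constant on $\Lambda_T$ for every $\pi\in\mathcal S$. Take $\pi$ from (b), and consider the two parameter vectors

$$M\big(\pi_0+\varepsilon\pi_1+\dots+\varepsilon^T\pi_T\pm\varepsilon^{T+1}\pi\big).$$

Choose $\varepsilon>0$ small, and then $M$ large. Both vectors are admissible. For both, the optimal $z$ are exactly the minimizers of $\langle A_0,z\rangle$ on $\Lambda_T$. So the read-out rule returns the same labeling for both.

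However, their optimal labelings are the minimizers of $E_\pi$ and of $-E_\pi$, respectively, on the successive minimizers. By (b), these two sets are disjoint. This is a contradiction. □

### 3.2 Ordering the Labels

We next identify what prevents a regular ordering. Arguments of this kind appear in [14, 17]; we include a proof for completeness.

A *slice* $\varphi(\alpha,\beta)$ is obtained from a member of $\Gamma$ by fixing all but two arguments, taken in either order. A *sort* is an ordered pair $s=(\alpha,\alpha')$ of distinct labels, and $\bar s=(\alpha',\alpha)$ is its reverse. Write $(\alpha,\alpha')\sim(\beta,\beta')$ if some slice satisfies

$$\varphi(\alpha,\beta)+\varphi(\alpha',\beta')<\varphi(\alpha,\beta')+\varphi(\alpha',\beta). \tag{6}$$

This relation is symmetric, and it is preserved by reversing both sorts.

**Lemma 7** *If no ordering makes every member of $\Gamma$ regular, then some sort is joined to its reverse by a walk in $\sim$.*

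**Proof:** Suppose there is no such walk. For a slice $\varphi$ and a sort $t=(\beta,\beta')$, put

$$f_{\varphi,t}(\alpha)=\varphi(\alpha,\beta)-\varphi(\alpha,\beta').$$

Then (6) says that $f_{\varphi,t}(\alpha)<f_{\varphi,t}(\alpha')$.

Call a sort *linked* if it has a neighbor. Let $s\sim t$ and $s'\sim t'$ be witnessed by functions $f$ and $f'$. Both are nonconstant, so some pair of labels is separated by both. One orientation of this pair is adjacent to $t$, and one is adjacent to $t'$. Hence $s$ is joined to $s'$ or to $\bar s'$.

It follows that one component $\mathcal K$ contains exactly one of $s,\bar s$ for every linked sort $s$. If no sort is linked, take $\mathcal K$ empty.

Let $F$ be the sum of all $f_{\varphi,t}$ with $t\in\mathcal K$. If $(\alpha,\alpha')\in\mathcal K$, some summand increases from $\alpha$ to $\alpha'$. None decreases, since that would put the reverse sort in $\mathcal K$. Order the labels by $F$, breaking ties arbitrarily. Then $\mathcal K$ consists exactly of the linked increasing sorts.

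A slice that is not regular would make an increasing sort adjacent to a decreasing one, which is impossible. So all slices are regular. On a product of chains, this implies that every potential is regular [19]. □

### 3.3 The Lower Bound

**Proof of the second half of Theorem 1:** Take a walk $s=s_0\sim s_1\sim\dots\sim s_b=\bar s$ from Lemma 7.

Large data terms can fix the label of a pixel. They can also restrict a pixel to a sort $(\alpha,\alpha')$, in which case we read $\alpha$ as the bit 0 and $\alpha'$ as the bit 1. A constant number of fixed pixels makes every slice available. By (6), for two pixels of adjacent sorts with bits $v$ and $v'$, a positively weighted slice plus data terms gives $|v-v'|$, up to a constant.

Create $2\nu$ chains of pixels with sorts $s_0,\dots,s_b$, where $\nu=\Omega(n)$, and fix all unused pixels. Tie consecutive pixels of each chain by large multiples of $|v-v'|$. For chain $i$, let $X_i$ and $Y_i$ be the bits of its first and second pixels. Let $Z_i$ be the bit of its last pixel, read in sort $s$. When the ties hold, $Y_i=X_i$ and $Z_i=1-X_i$. Add the terms

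$$\sum_{i\ne j}\big(|X_i-Y_j|+|Z_i-Y_j|\big),$$

whose sum is constant when the ties hold. Let $\pi_0$ be the resulting parameter vector. Its minimizers correspond exactly to the vectors $X\in\{0,1\}^{2\nu}$. Write $X=(x,x')$, with $x,x'\in\{0,1\}^\nu$.

Each term $|X_i-Y_j|$ has positive weight in $\pi_0$, so its weight can be perturbed in either direction. Together with data terms, these perturbations give every quadratic polynomial in $X$, up to a constant. Hence there is a linear map $S\mapsto\pi_S$, defined on symmetric $\nu\times\nu$ matrices, such that

$$E_{\pi_S}=(x-x')^{\mathsf T}S\,(x-x')+\text{constant}$$

on the minimizers of $E_{\pi_0}$. Let $\mathcal S$ be its image. Let $\mathcal U$ list the vectors $\pi_{uu^{\mathsf T}}$ for $u\in\{0,1,2,3\}^\nu$.

A nonzero linear form on $\mathcal S$ gives a nonzero quadratic polynomial in $u$. By the Schwartz–Zippel lemma, it vanishes on at most half of $\mathcal U$. This is (a).

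For $u_1,\dots,u_T$, the successive minimizers are the pairs with $u_i\cdot x=u_i\cdot x'$ for all $i$. Take

$$T=\Big\lfloor\frac{\nu-1}{\log_2(3\nu+1)}\Big\rfloor.$$

The map $x\mapsto(u_i\cdot x)_{i\le T}$ takes at most $(3\nu+1)^T<2^\nu$ values. So the successive minimizers include a pair with $x\ne x'$, as well as the pairs with $x=x'$. For $S$ the identity matrix, $E_{\pi_S}$ distinguishes these pairs. This is (b).

Lemma 6 now gives $N\ge(4/3)^{T/2}=2^{\Omega(n/\log n)}$. □

### 3.4 Regularity versus Polynomial Time

Section 2 runs an algorithm inside a graph cut. One might suspect that any polynomial-time problem with a linear objective could be treated in the same way. This is false.

**Proposition 8** *For each $d\ge2$ there is a polytope in $\mathbb R^d$ with $2d$ facets for which every cut solver that finds an optimal vertex, for all linear objectives, has $2^{\Omega(d)}$ nodes.*

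**Proof:** Let $v_1,\dots,v_{2d}$ be the vertices of a cyclic polytope. Translate it so that the origin is an interior point and every $d$ of the vertices are linearly independent. Consider the polytope

$$\{y:\ v_i\cdot y\ge-1\text{ for all }i\}.$$

Since cyclic polytopes are neighborly, any $\lfloor d/2\rfloor$ of these facets meet in a face of positive dimension. Apply Lemma 6, with the vertices of this polytope as labelings, $\pi_0=0$, $\mathcal S=\mathbb R^d$, $\mathcal U=(v_1,\dots,v_{2d})$ and $T=\lfloor d/2\rfloor$. □

We close with three comments on scope.

1. The value of the cut in Theorem 3 is not the minimum energy, so there is no conflict with [12, 21]. The graph is much larger than the usual gadgets, and its constants have polynomially many bits. It does not give a faster algorithm.
2. Regularity is required of each separately weighted term. A term may be any regular polynomial of order $k$ with integer coefficients, even one whose individual monomials are not regular. We do not obtain one graph for all regular polynomials of order $k$, with their coefficients as the parameters.
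3. The lower bound uses exact minimizers, affine capacities, and weights of arbitrary precision. It does not apply to approximate minimization, or to weights with a prescribed number of bits.
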